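# Single-Index Omniprediction with Near-Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the number of labels needed to learn an omnipredictor that is itself a single-index model. For any distribution on the unit ball of a Hilbert space, $\tilde O(\epsilon^{-2})$ labeled and $\tilde O(\epsilon^{-3})$ unlabeled examples suffice to learn one model $\tau(w\cdot x)$ that is $\epsilon$-competitive with every bounded linear predictor under *every* matching loss. The links are only assumed monotone, and a single loss already requires $\Omega(\epsilon^{-2})$ labels. The upper bound extends to all convex hypothesis classes through their Rademacher complexity. Its proof rests on a general estimation theorem: when the inputs are known, $\tilde O(\epsilon^{-2}\log k)$ labels suffice to produce an estimate that passes $k$ tests, even if the tests are an arbitrary function of the estimate. Our results are statistical, and we do not claim a polynomial running time.

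## 1 Introduction

A risk score is often trained once and then used by parties with different objectives. A clinical score may inform both a cheap screening decision and a dangerous intervention. A credit score is read by lenders with different costs of default. In such applications the model is commonly required to be simple: one linear score followed by one increasing calibration curve, that is, a *single-index model*.

Gopalan et al. (2022) call a predictor an *omnipredictor* if, for each loss in a family, a fixed post-processing makes it competitive with the best hypothesis for that loss. For the matching losses of generalized linear models, an efficient construction was given by Gopalan et al. (2023). The optimal rate $\tilde O(\epsilon^{-2})$ is now known for predictors of unrestricted form (Okoroafor et al., 2025; Hu et al., 2026). Noarov and Roth (2026) obtain optimal rates with deterministic predictors. These predictors are not single-index models.

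Hu et al. (2025) asked for sample-efficient omnipredictors that keep the single-index structure, and whether one index can suffice. Their construction combines $O(\epsilon^{-2})$ indices. Its dimension-free sample bound is $\tilde O(\beta^2\epsilon^{-4})$ for $\beta$-Lipschitz links, and improves to $\tilde O(\beta^2\alpha^{-2}\epsilon^{-2})$ if all slopes are also at least $\alpha$. Bateni et al. (2026) study omniprediction with the minimum number of linear scores, including a theorem for binary labels that preserves a prescribed slope bound. We claim no priority for the existence of one-score omnipredictors.

Our question is how many labels it takes to learn one. To our knowledge, no dimension-free $\tilde O(\epsilon^{-2})$ bound was known for one score and unrestricted links, even with a known input distribution. The difficulty is that a link with a flat part calls for thresholding the score, and thresholds of linear scores have no dimension-free uniform convergence.

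Our first contribution is that $O(\epsilon^{-2}\log^3\frac1{\epsilon\delta})$ labels suffice, with confidence $1-\delta$ (Theorem 8 and Corollary 9). The learner is passive and also uses $\tilde O(\epsilon^{-3})$ unlabeled examples. Thus, up to logarithms, serving all matching losses with one index costs no more labels than serving one loss. The total number of examples is also below the $\epsilon^{-4}$ of Hu et al. (2025).

Our second contribution is the estimation theorem behind this bound (Theorem 7). The index we seek is a Brouwer fixed point. Any given candidate can be checked with $\tilde O(\epsilon^{-2})$ labels, but there are exponentially many candidates. We therefore estimate the labels in such a way that the fixed point *of the estimate* passes its own checks. Tests that depend on the whole predictor appear in outcome indistinguishability (Dwork et al., 2021). The usual approach runs $\epsilon^{-2}$ boosting rounds and, with the sample reuse of Bassily et al. (2016), costs about $\epsilon^{-3}$ labels. Our procedure has logarithmically many rounds, each of which halves a relative entropy.

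## 2 Problem set-up

Let $\mathcal D$ be a distribution over $\mathcal X\times[0,1]$ and let $\mathcal H$ be a nonempty convex class of functions $h\colon\mathcal X\to[0,1]$. A *link* is any nondecreasing $\sigma\colon[0,1]\to[0,1]$. Its matching loss, expected loss and optimal loss are
$$
\ell_\sigma(t,y)=\int_0^t(\sigma(u)-y)\,du,\qquad \mathcal L_\sigma(h)=\mathbb E\,\ell_\sigma(h(x),y),\qquad \mathrm{opt}(\sigma)=\inf_{h\in\mathcal H}\mathcal L_\sigma(h).
$$
The loss is convex and $1$-Lipschitz in $t$, and $|\mathcal L_\sigma(h)-\mathcal L_{\sigma'}(h)|\le\|\sigma-\sigma'\|_{L^1}$.

A user who is given a prediction $p\in[0,1]$ takes the action
$$
r_\sigma(p)=\mathrm{Leb}\{u\in[0,1]:\sigma(u)<p\}.
$$
This action minimizes $\ell_\sigma(\cdot,p)$ and does not depend on $\mathcal D$. A function $p\colon\mathcal X\to[0,1]$ is an *$\epsilon$-omnipredictor* if
$$
\mathcal L_\sigma(r_\sigma\circ p)\le \mathrm{opt}(\sigma)+\epsilon\qquad\text{for every link }\sigma .
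$$
It is *single-index* if $p=\tau\circ h$ with $h\in\mathcal H$ and $\tau$ nondecreasing.

Our main example is the *linear class* $h(x)=(1+w\cdot x)/2$, with $w$ and $x$ in the unit ball of a Hilbert space. This is the setting of Hu et al. (2025) with the score range $[-1,1]$ rescaled to $[0,1]$, which changes excess losses by a factor of two.

Define the cost curves
$$
C_p(v)=\mathbb E\big[(v-y)1_{p(x)>v}\big],\qquad C^*_h(v)=\inf_{c\in\mathbb R}\mathbb E\big[(v-y)1_{h(x)>c}\big].
$$
The curve $C_h^*$ is $1$-Lipschitz, being an infimum of affine functions with slopes in $[0,1]$. The set $\{u:\sigma(u)<p\}$ is an initial interval of length $r_\sigma(p)$. This gives the classical decomposition of a proper loss into threshold losses (Schervish, 1989):
$$
\mathcal L_\sigma(r_\sigma\circ p)=\int_0^1C_p(\sigma(u))\,du. \tag{1}
$$

All these quantities are affine in $y$. Replacing each label by a Bernoulli variable with that mean, we may and do assume $y\in\{0,1\}$.

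We write $\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|\frac1n\sum_i\varsigma_ih(x_i)|$ for the Rademacher complexity, where the $\varsigma_i$ are independent random signs. We adopt the usual measurability conventions for suprema and selections. Relative entropy is denoted by $\mathsf D$, and we repeatedly use the Donsker–Varadhan inequality
$$
\mathbb E_\rho[g]\le \mathsf D(\rho\,\|\,\rho')+\log\mathbb E_{\rho'}[e^g]. \tag{2}
$$

## 3 Theoretical analysis

We first reduce single-index omniprediction to finding a point of a simplex that satisfies $m=O(1/\epsilon)$ inequalities (Section 3.1). We then study how to solve such problems from few labels. Section 3.2 treats labels drawn from a known prior, and Section 3.3 removes the prior.

### 3.1 Reduction to a fixed-point problem

Fix an integer $m\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^m$ and let $v_j=j/m$ for $j\in[m]$. For $z\in\Delta$, write $Z_j=z_1+\dots+z_j$, with $Z_0=0$, and put $d(z,z')=\max_j|Z_j-Z'_j|$. The *staircase link*
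$$
\sigma_z(u)=\frac1m\sum_{j=0}^{m-1}1_{u>Z_j}
$$
equals $v_j$ on $(Z_{j-1},Z_j]$. It satisfies $\|\sigma_z-\sigma_{z'}\|_{L^1}\le d(z,z')$.

The first lemma is the fixed-point argument of Mansour et al. (2008) and Hoffman et al. (2017, Lemma 2), stated for general continuous functions.

**Lemma 1.** *Let $e_1,\dots,e_m\colon\Delta\to\mathbb R$ be continuous and let $\eta>0$. There is $z\in\Delta$ with $\max_je_j(z)\le\sum_jz_je_j(z)+\eta$.*

*Proof.* After adding a common constant, we may assume that all $e_j$ are nonnegative. The map with coordinates
$$
z\mapsto\frac{z_je_j(z)+\eta/m}{\sum_iz_ie_i(z)+\eta}
$$
is continuous from $\Delta$ to $\Delta$, so it has a fixed point by Brouwer's theorem. At that point $z_j>0$ and $e_j(z)=\sum_iz_ie_i(z)+\eta-\eta/(mz_j)$ for every $j$. ∎

The next lemma expresses the benchmark in the same form as (1). Hats denote quantities computed on a sample $(x_i,y_i)_{i\le n}$.

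**Lemma 2.** *For every sample and every link $\sigma_0$, there is a $1$-Lipschitz function $G\colon[0,1]\to\mathbb R$ such that $\int_0^1G(\sigma(u))\,du\le\widehat{\mathrm{opt}}(\sigma)$ for all links $\sigma$, with equality at $\sigma_0$.*

*Proof.* For $a,t\in[0,1]$, we have $\int_0^t(a-\sigma(u))\,du\le\int_0^1(a-\sigma(u))_+\,du$, with equality at $a=\sigma(t)$. Hence
$$
\widehat{\mathcal L}_\sigma(h)=\max_{a\in[0,1]^n}\frac1n\sum_{i}\Big[(a_i-y_i)h(x_i)-\int_0^1(a_i-\sigma(u))_+\,du\Big].
$$
The expression being maximized is continuous and concave in $a$, which ranges over a compact convex set. It is affine in $(h(x_i))_i$, which ranges over a convex set. The minimax theorem (Sion, 1958) therefore gives $\widehat{\mathrm{opt}}(\sigma)=\max_a\int_0^1G_a(\sigma(u))\,du$, where
$$
G_a(v)=\inf_{h\in\mathcal H}\frac1n\sum_i(a_i-y_i)h(x_i)-\frac1n\sum_i(a_i-v)_+ .
$$
Take $G=G_a$ for a maximizer $a$ at $\sigma_0$. ∎

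Call a sample *representative* if $|\widehat{\mathcal L}_\sigma(h)-\mathcal L_\sigma(h)|\le1/m$ for all links $\sigma$ and all $h\in\mathcal H$.

**Proposition 3.** *From any sample one can construct, for each $z\in\Delta$, a hypothesis $h_z\in\mathcal H$, a function $G_z\colon[0,1]\to\mathbb R$, and functions $b^z_1,\dots,b^z_m\colon\mathcal X\to[0,1]$ such that:*

*(a) $G_z(v_j)$ is continuous in $z$, and $\|b_j^z-b_j^{z'}\|_\infty\le2m^3d(z,z')$.*

*Define*
$$
e_j(z)=\mathbb E\big[(v_j-y)\,b_j^z(x)\big]-G_z(v_j). \tag{3}
$$
*If the sample is representative, then also, for every $z\in\Delta$:*

*(b) $\sum_jz_je_j(z)\le5/m$;*

*(c) $\int_0^1C^*_{h_z}(\sigma(u))\,du\le\mathrm{opt}(\sigma)+\max_je_j(z)+3/m$ for every link $\sigma$.*

*Proof.* Consider the finitely many $\zeta\in\Delta$ whose coordinates are multiples of $1/m$. For each, choose $h^\zeta\in\mathcal H$ with $\widehat{\mathcal L}_{\sigma_\zeta}(h^\zeta)\le\widehat{\mathrm{opt}}(\sigma_\zeta)+1/m$. Let $G^\zeta$ be given by Lemma 2 with $\sigma_0=\sigma_\zeta$.

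Let $U,U'$ be independent and uniform on $[0,1)$. For $z\in\Delta$, let $\zeta=\zeta(z,U)$ be the grid point with partial sums $\lfloor mZ_j+U\rfloor/m$, so that $d(z,\zeta)\le1/m$. Set
$$
h_z=\mathbb E_U\,h^{\zeta},\qquad G_z=\mathbb E_U\,G^{\zeta},
$$
$$
\kappa_j^z(t)=\Pr\Big[(1-U)Z_{j-1}+UZ_j+\frac{U'}m<t\Big],\qquad b_j^z=\kappa^z_j\circ h_z .
$$
The function $h_z$ is a finite convex combination of hypotheses, so it lies in $\mathcal H$.

(a) We have $\Pr[\zeta(z,U)\ne\zeta(z',U)]\le\sum_jm|Z_j-Z_j'|\le m^2d(z,z')$. Thus $G_z(v_j)$ is continuous and $\|h_z-h_{z'}\|_\infty\le m^2d(z,z')$. Since $U'/m$ has density at most $m$,
$$
|\kappa_j^z(t)-\kappa_j^{z'}(t')|\le m\big(|t-t'|+d(z,z')\big).
$$
The bound on $b_j^z$ follows.

(b) By the definition of $\sigma_z$,
$$
\sum_jz_j(v_j-y)\kappa_j^z(t)=\mathbb E_{U'}\,\ell_{\sigma_z}\big((t-U'/m)_+,y\big)\le\ell_{\sigma_z}(t,y)+\frac1m .
$$
Next we use, in order, convexity of the loss with $d(z,\zeta)\le 1/m$, representativeness with the choice of $h^\zeta$, and the Lipschitz property of $G^\zeta$:
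$$
\begin{aligned}
\mathcal L_{\sigma_z}(h_z)
&\le\mathbb E_U\,\mathcal L_{\sigma_\zeta}(h^\zeta)+\frac1m
\le\mathbb E_U\,\widehat{\mathrm{opt}}(\sigma_\zeta)+\frac3m\\
&=\mathbb E_U\int_0^1G^\zeta(\sigma_\zeta(u))\,du+\frac3m
\le\int_0^1G_z(\sigma_z(u))\,du+\frac4m .
\end{aligned}
$$
The last integral equals $\sum_jz_jG_z(v_j)$. Combining the two displays proves (b).

(c) The function $\kappa_j^z$ is an average of threshold functions. Hence $C^*_{h_z}(v_j)\le G_z(v_j)+e_j(z)$. Both curves are $1$-Lipschitz, so $C^*_{h_z}\le G_z+\max_je_j(z)+2/m$ on $[0,1]$. Finally, $\int_0^1G_z(\sigma(u))\,du\le\widehat{\mathrm{opt}}(\sigma)\le\mathrm{opt}(\sigma)+1/m$. ∎

By Lemma 1 and (b), some $z$ has $\max_je_j(z)=O(1/m)$. By (c), the thresholds of the one hypothesis $h_z$ then compete with all of $\mathcal H$ under all links. It remains to find such a $z$. A union bound over a net of $\Delta$ costs about $m^3$ labels. The next two sections reduce this to about $m^2$.

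### 3.2 Labels drawn from a known prior

Consider a pool of $N$ points with an unknown label vector $\theta\in\{0,1\}^N$. Equip $\mathbb R^N$ with the inner product $\langle f,g\rangle=\frac1N\sum_if_ig_i$ and the corresponding norm. An *observation* is a pair $(i,\theta_i)$, where $i$ is uniform on $[N]$ and independent of everything else.

A *$k$-test map* assigns to each $q\in[0,1]^N$ a set $F_q$ of at most $k$ vectors of norm at most one. No regularity in $q$ is assumed. We say that $q$ is *$\epsilon$-accurate* if
$$
|\langle\theta-q,f\rangle|\le\epsilon\qquad\text{for all }f\in F_q .
$$

In this section $\theta$ has a known law $\mu$. Say that a law $\nu$ is *$s$-subgaussian around $q$* if
$$
\mathbb E_{\theta\sim\nu}\,e^{\langle\theta-q,g\rangle}\le e^{s\|g\|^2/2}\qquad\text{for all }g\in\mathbb R^N .
$$
We will produce $q$ so that the conditional law of $\theta$ is close to a law with this property. The dependence of the tests on $q$ is then harmless.

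Fix $\lambda>0$ and put $\varphi_q(\theta)=e^{-\lambda\|\theta-q\|^2/2}$. The next lemma follows from the classical optimality condition for rate distortion (Blahut, 1972) and mixture likelihoods (Lindsay, 1983).

**Lemma 4.** *There is a finitely supported law $\pi$ on $[0,1]^N$ that maximizes $\mathbb E_\mu\log W(\theta)$, where $W=\sum_q\pi(q)\varphi_q$. For every $q$ in its support, $\nu_q=\mu\varphi_q/W$ is a probability law and is $(1/\lambda)$-subgaussian around $q$.*

*Proof.* The vectors $\varphi_q$, $q\in[0,1]^N$, form a compact set with positive coordinates in a finite-dimensional space. The objective thus attains its maximum on their convex hull, at a finite convex combination $W$. Differentiating along the segment from $W$ to $\varphi_q$ gives
$$
\mathbb E_\mu[\varphi_q/W]\le1 \tag{4}
$$
for $q\in[0,1]^N$. Clipping $q$ to the cube can only increase $\varphi_q$, so (4) holds for all $q\in\mathbb R^N$.

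The $\pi$-average of the left side of (4) is one. Hence equality holds on the support of $\pi$, and $\nu_q$ is a probability law there. For such $q$, inequality (4) at the point $q+g/\lambda$ reads
$$
\mathbb E_{\nu_q}\exp\Big(\langle\theta-q,g\rangle-\frac{\|g\|^2}{2\lambda}\Big)\le1 .\qquad\blacksquare
$$

If we knew $\theta$, we could draw $q$ from
$$
K_\theta(q)=\frac{\pi(q)\varphi_q(\theta)}{W(\theta)}\ \propto\ \pi(q)\exp\Big(\lambda\langle\theta,q\rangle-\frac\lambda2\|q\|^2\Big).
$$
The law of $\theta$ given $q$ would then be exactly $\nu_q$. Instead, a *round* with parameters $(\mu,\lambda)$ takes a batch $S$ of $n$ observations, at positions $i_1,\dots,i_n$, and draws $q$ from
$$
\widehat K_S(q)\ \propto\ \pi(q)\exp\Big(\frac\lambda n\sum_{l=1}^n\theta_{i_l}q_{i_l}-\frac\lambda2\|q\|^2\Big).
$$
The batch is then discarded. Let $\mu_q$ be the law of $\theta$ conditional on $q$ alone.

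The following lemma is the main step. Its first part is a localized PAC-Bayesian estimate in the manner of Catoni (2007); see also Russo and Zou (2016). Its second part shows that a round repairs half of the error left by the preceding one.

**Lemma 5.** *Consider a round with $\lambda\le n/2$.*

*(i) $\mathbb E\,\mathsf D(\mu_q\,\|\,\nu_q)\le4\lambda^2/n$.*

*(ii) If $\nu$ is $s$-subgaussian around some $q_0\in[0,1]^N$ and $1/\lambda=s+24/n$, then*
$$
\mathbb E\,\mathsf D(\mu_q\,\|\,\nu_q)\le\tfrac12\,\mathsf D(\mu\,\|\,\nu).
$$

*Proof.* For (i), let $q_0$ be any point of the cube. Unless indicated otherwise, expectations refer to the actual experiment: $\theta\sim\mu$, then $S$, then $q\sim\widehat K_S$. Let $P$ be the resulting law of $(\theta,q)$. Put $f^q=q-q_0$ and
$$
J=\mathbb E\,\mathsf D(\widehat K_S\,\|\,K_\theta),\qquad V=\mathbb E\|f^q\|^2,\qquad \xi(q)=\frac1n\sum_{l=1}^n\theta_{i_l}f^q_{i_l}-\langle\theta,f^q\rangle .
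$$
All of these are finite.

*Step 1: it suffices to bound $J$.* Let $P^*(\theta,q)=\mu(\theta)K_\theta(q)=\pi(q)\nu_q(\theta)$. The chain rule and the convexity of relative entropy give
$$
\mathbb E\,\mathsf D(\mu_q\,\|\,\nu_q)\le\mathsf D(P\,\|\,P^*)\le J. \tag{5}
$$

*Step 2: $J$ is controlled by $V$.* Since $\widehat K_S\propto K_\theta\,e^{\lambda\xi}$,
$$
J=\lambda\,\mathbb E\,\xi(q)-\mathbb E\log\sum_{q'}K_\theta(q')e^{\lambda\xi(q')}\le\lambda\,\mathbb E\,\xi(q). \tag{6}
$$
The inequality follows from Jensen's inequality, because $\mathbb E[\xi(q')\mid\theta]=0$ for each fixed $q'$.

For fixed $\theta$ and $q'$, the variables $\theta_{i_l}f^{q'}_{i_l}$ are independent, lie in $[-1,1]$, and have second moment at most $\|f^{q'}\|^2$. We have $2\lambda/n\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$. Therefore
$$
\mathbb E_S\exp\Big(2\lambda\xi(q')-\frac{4\lambda^2}n\|f^{q'}\|^2\Big)\le1 .
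$$
Apply (2) to this exponent with $\rho=\widehat K_S$ and $\rho'=K_\theta$. Take expectations and use Jensen's inequality, noting that $K_\theta$ does not depend on $S$. This yields $2\lambda\,\mathbb E\,\xi(q)-4\lambda^2V/n\le J$. Together with (6),
$$
J\le\frac{4\lambda^2}n\,V. \tag{7}
$$
Since $V\le1$, this proves (i).

*Step 3: $V$ is controlled by $B=\mathsf D(\mu\,\|\,\nu)$.* We may assume $B<\infty$. We bound $\mathsf D(P\,\|\,\nu\otimes\pi)$ from both sides.

Comparing the maximizer $\pi$ with the point mass at $q_0$ gives $\mathbb E_\mu\log W\ge\mathbb E_\mu\log\varphi_{q_0}$. Hence, by (5),
$$
\begin{aligned}
\mathsf D(P\,\|\,\nu\otimes\pi)
&=B+\mathsf D(P\,\|\,P^*)+\mathbb E\log\frac{\varphi_q(\theta)}{W(\theta)}\\
&\le B+J+\mathbb E\log\frac{\varphi_q(\theta)}{\varphi_{q_0}(\theta)}\\
&=B+J+\lambda\,\mathbb E\langle\theta-q_0,f^q\rangle-\frac\lambda2V .
\end{aligned}
$$
Under $\nu\otimes\pi$, the variables $\theta$ and $q$ are independent. By subgaussianity, $\exp\big(\lambda\langle\theta-q_0,f^q\rangle-s\lambda^2\|f^q\|^2/2\big)$ has mean at most one under that law. So (2) gives
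$$
\mathsf D(P\,\|\,\nu\otimes\pi)\ge\lambda\,\mathbb E\langle\theta-q_0,f^q\rangle-\frac{s\lambda^2}2V .
$$
The inner products cancel, leaving
$$
\frac{12\lambda^2}{n}\,V=\frac{\lambda^2}2\Big(\frac1\lambda-s\Big)V\le B+J .
$$
With (7) this gives $3J\le B+J$. Thus $J\le B/2$, and (5) proves (ii). ∎

**Theorem 6.** *For every prior $\mu$ and all integers $n,T\ge1$, there is a randomized rule that maps $nT$ observations to a vector $q\in[0,1]^N$ such that, for every $k$-test map and every $\epsilon>0$,*
$$
\Pr[q\text{ is not }\epsilon\text{-accurate}]\le n2^{-T}+4k\exp\Big(-\frac{n\epsilon^2}{48T}\Big). \tag{8}
$$

*Proof.* Let $s_t=24t/n$ and $\mu_0=\mu$. For $t=1,\dots,T$, run a round with parameters $(\mu_{t-1},1/s_t)$ on a fresh batch. Call its output $q_t$, and let $\nu_t$ be the associated law from Lemma 4. Let $\mu_t$ be the law of $\theta$ given $q_1,\dots,q_t$, which the rule can compute from $\mu$. The rule returns $q=q_T$.

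We have $1/s_t\le n/24$, and $\nu_t$ is $s_t$-subgaussian around $q_t$. Lemma 5(i) gives $\mathbb E\,\mathsf D(\mu_1\|\nu_1)\le n/144$. Lemma 5(ii), applied conditionally on the earlier outputs, halves this bound in each later round. Hence $\mathbb E\,\mathsf D(\mu_T\|\nu_T)\le n2^{-T}$.

Now condition on $q_1,\dots,q_T$, which fixes $F_q$. Let $A$ be the set of $\theta$ for which $q$ is not $\epsilon$-accurate. Chernoff's bound and a union bound give $\nu_T(A)\le2ke^{-\epsilon^2/(2s_T)}$. Inequality (2) with $g=1_A$ gives
$$
\mu_T(A)\le\mathsf D(\mu_T\,\|\,\nu_T)+2\nu_T(A).
$$
Taking expectations proves (8). ∎

The dimension $N$ does not appear in (8). Decompositions of a law into well-concentrated pieces have been studied by Eldan (2020). The additional requirement here is that the piece be selected from few observations. Making geometric progress over logarithmically many fresh batches also recalls the spread lemma of Alweiss et al. (2021).

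Theorem 6 can also be read in the Bayesian model of adaptive data analysis of Elder (2016), for a known pool with unknown labels. An analyst who asks $k$ adaptive queries and receives the answers $\langle q,f\rangle$ defines a $k$-test map. The polynomial lower bounds of Steinke and Ullman (2015) do not apply, since their analyst has knowledge of the population that the mechanism lacks.

### 3.3 Arbitrary labels

When the test map is known in advance, no prior is needed.

**Theorem 7.** *Let $\epsilon,\delta\in(0,1/2]$ and $a=\epsilon^{-2}\log(8k/\delta)$. For every $N$ and every $k$-test map, there is a randomized rule that uses $O\big(a\log^2(a/\delta)\big)$ observations and, for every $\theta\in\{0,1\}^N$, returns an $\epsilon$-accurate $q$ with probability at least $1-\delta$.*

*Proof.* Take $n=\lceil48Ta\rceil$, with $T=O(\log(a/\delta))$ large enough that $n2^{-T}\le\delta/2$. The right side of (8) is then at most $\delta$.

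An output $q$ matters only through the set of $\theta$ for which it is $\epsilon$-accurate. There are finitely many such sets, and we keep one representative output for each. Consider the finite zero-sum game in which one player chooses $\theta$ and the other chooses a map from sequences of $nT$ observations to representatives. The payoff is the probability of failure.

By Theorem 6, every mixed strategy $\mu$ of the first player has a response with payoff at most $\delta$. By von Neumann's minimax theorem, the second player has a mixed strategy with payoff at most $\delta$ against every $\theta$. ∎

## 4 Algorithm

We now combine the reduction of Section 3.1 with Theorem 7. We describe the learner, prove its guarantee, and show that its label complexity is nearly optimal for the linear class.

### 4.1 Description

Let $m=\lceil15/\epsilon\rceil$. The learner uses independent data in each of three stages.

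1. **Candidates.** From $n_1$ labeled examples, build the family $(h_z,G_z,b_j^z)_{z\in\Delta}$ of Proposition 3.

2. **Selection.** Draw a pool $x_1,\dots,x_N$, with hidden labels $\theta$. For $q\in[0,1]^N$, define
$$
e_j^q(z)=\frac1N\sum_{i=1}^N(v_j-q_i)\,b_j^z(x_i)-G_z(v_j).
$$
These functions are continuous in $z$ by Proposition 3(a). Using Lemma 1, fix for each $q$ a point $z=z(q)$ such that
$$
\max_je^q_j(z)\le\sum_jz_je_j^q(z)+\frac1m . \tag{9}
$$
Let $F_q$ consist of the $m$ vectors $\big(b_j^{z(q)}(x_i)\big)_{i\le N}$, $j\in[m]$. Run the rule of Theorem 7 for this test map, with accuracy $1/m$ and failure probability $\delta/4$. If it returns $q$, set $h=h_{z(q)}$.

3. **Calibration.** On $n_3$ labeled examples, compute the least-squares isotonic regression of $y$ on $h(x)$. Extend it to a nondecreasing $\tau\colon[0,1]\to[0,1]$ and return $p=\tau\circ h$.

No active querying is involved. The positions observed in the second stage are independent of the data. The learner can draw them first, place labeled examples at the distinct positions drawn, and fill the rest of the pool with unlabeled examples.

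### 4.2 Learning guarantee

**Theorem 8.** *There is a universal constant $c>0$ with the following property. Let $\mathcal H$ be convex, let $\epsilon,\delta\in(0,1/2]$, and suppose that*
$$
\mathfrak R_{n_1}(\mathcal H)+\sqrt{\log(4/\delta)/n_1}\le c\,\epsilon .
$$
*Then, for suitable $N$ and $n_3$, the learner returns a single-index $\epsilon$-omnipredictor with probability at least $1-\delta$. It uses*
$$
n_1+O\Big(\frac1{\epsilon^2}\log^3\frac1{\epsilon\delta}\Big)\ \text{ labeled and }\ O\Big(\frac1{\epsilon^3}\log\frac1\epsilon+\frac1{\epsilon^2}\log\frac1\delta\Big)\ \text{ unlabeled examples.}
$$

*Proof.* Take $N=O(m^3\log m+m^2\log\frac1\delta)$ and $n_3=O(m^2\log\frac1\delta)$. Standard estimates, given in Appendix A, show that each of the following events has probability at least $1-\delta/4$.

- (E1) The first sample is representative.
- (E2) $|e_j^\theta(z)-e_j(z)|\le1/m$ for all $j$ and all $z\in\Delta$.
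- (E3) On the third sample, the empirical mean of $(v-y)1_{h(x)\in I}$ is within $1/m$ of its expectation, for all $v\in[0,1]$ and all upper half-lines $I$.

Condition on the first sample and on the pool with its labels. The test map depends only on the first sample and the pool inputs, and its vectors have norm at most one. By Theorem 7, the returned $q$ is $(1/m)$-accurate with probability at least $1-\delta/4$. Assume from now on that this holds together with (E1)–(E3), and let $z=z(q)$.

Accuracy says precisely that $|e_j^q(z)-e_j^\theta(z)|\le1/m$ for all $j$. With (E2), this gives $|e_j^q(z)-e_j(z)|\le2/m$. By (9) and Proposition 3(b),
$$
\max_je_j(z)\le\sum_jz_je_j(z)+\frac5m\le\frac{10}m. \tag{10}
$$

Let $\tau_i$ be the fitted values on the third sample. Isotonic regression satisfies $\sum_i(y_i-\tau_i)g_i\le0$ whenever $g_i$ is a nondecreasing function of $h(x_i)$, with equality whenever $g_i$ is a function of $\tau_i$ (Barlow et al., 1972). For $g_i=1_{h(x_i)>t}$ and any $v$, it follows that
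$$
\sum_i(v-y_i)g_i\ \ge\ \sum_i(v-\tau_i)g_i\ \ge\ \sum_i(v-\tau_i)1_{\tau_i>v}\ =\ \sum_i(v-y_i)1_{\tau_i>v}.
$$
The event $\{p>v\}$ has the form $\{h\in I\}$ for an upper half-line $I$. So (E3) yields $C_p(v)\le C_h^*(v)+2/m$ for all $v\in[0,1]$.

Combining this with (1), Proposition 3(c) and (10), we obtain for every link $\sigma$
$$
\mathcal L_\sigma(r_\sigma\circ p)\le\mathrm{opt}(\sigma)+\frac{2+3+10}m\le\mathrm{opt}(\sigma)+\epsilon .
$$
The label count follows from Theorem 7 with $k=m$ and accuracy $1/m$. ∎

### 4.3 Linear predictors

**Corollary 9.** *For the linear class in any dimension, a single-index $\epsilon$-omnipredictor for all links can be learned with probability $1-\delta$ from $O(\epsilon^{-2}\log^3\frac1{\epsilon\delta})$ labeled and $\tilde O(\epsilon^{-3})$ unlabeled examples. For $\epsilon\le1/12$ and $\delta\le1/8$, every learner needs $\Omega(\epsilon^{-2}\log\frac1\delta)$ labels, even if it knows the input distribution and may return a predictor of any form.*

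*Proof.* The linear class is convex and has $\mathfrak R_n\le n^{-1/2}$. Theorem 8 gives the upper bound.

For the lower bound, let $x$ be a fixed unit vector, so that $\mathcal H$ realizes every action $t\in[0,1]$. Take $\sigma\equiv1/2$, for which the expected loss of $t$ is $(1/2-\mathbb E y)\,t$. If $\mathbb E y=1/2-3\epsilon$, an $\epsilon$-optimal action has $t\le1/3$. If $\mathbb E y=1/2+3\epsilon$, it has $t\ge2/3$. The learner thus distinguishes these two coins with error probability at most $\delta$, which requires $\Omega(\epsilon^{-2}\log\frac1\delta)$ tosses. ∎

## 5 Conclusion

One linear score with one monotone calibration curve can be learned for all matching losses at once from $\tilde\Theta(\epsilon^{-2})$ labels, with no dependence on the dimension or on the slopes of the links. The estimation theorem used to select the score is not specific to omniprediction. It applies whenever every fractional labeling of a pool has a solution whose validity transfers to the true labeling through a few linear tests.

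Two limitations remain. We do not know whether the $\tilde O(\epsilon^{-3})$ unlabeled examples can be reduced to $\tilde O(\epsilon^{-2})$. Also, the learner relies on Brouwer fixed points and on the solution of a very large game, so it is not computationally efficient.

## A Proofs of the concentration estimates

**Event (E1).** For any link $\sigma$,
$$
\int_0^t\sigma(u)\,du=\int_0^1\mathrm{Leb}\{u\in[0,t]:\sigma(u)\ge a\}\,da=\int_0^1(t-r_\sigma(a))_+\,da .
$$
Thus each function $\ell_\sigma(h(x),y)$ is an average of functions $(h(x)-r)_+-y\,h(x)$ with $r\in[0,1]$. It suffices to bound the uniform deviation over $(h,r)$.

Symmetrization and the contraction inequality, applied to each of the two terms, bound its expectation by $O(\mathfrak R_{n_1}(\mathcal H)+n_1^{-1/2})$. McDiarmid's inequality adds $O(\sqrt{\log(4/\delta)/n_1})$ with probability at least $1-\delta/4$. The total is at most $1/m$ when $c$ is small enough.

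**Event (E2).** Condition on the first sample, so that the functions $b_j^z$ are fixed. The points of $\Delta$ whose partial sums are multiples of $1/(8m^4)$ form a net of radius $1/(8m^4)$ for $d$, of size at most $(8m^4+1)^m$.

The term $G_z(v_j)$ cancels in $e_j^\theta(z)-e_j(z)$. By Proposition 3(a), moving $z$ to the nearest net point therefore changes this difference by at most $4m^3/(8m^4)=1/(2m)$.

By Hoeffding's inequality and a union bound, the difference is at most $1/(2m)$ in absolute value for all $j$ and all net points, except with probability
$$
2m(8m^4+1)^m\exp\big(-N/(8m^2)\big).
$$
This is at most $\delta/4$ for the stated $N$.

**Event (E3).** The hypothesis $h$ is independent of the third sample. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $h(x)$, and to the variable equal to $h(x)$ when $y=1$ and to $-1$ otherwise. With $n_3=O(m^2\log\frac1\delta)$ and probability at least $1-\delta/4$, the empirical means of $1_{h(x)\in I}$ and $y\,1_{h(x)\in I}$ are within $1/(2m)$ of their expectations for all upper half-lines $I$. Since $v\in[0,1]$, (E3) follows. ∎
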